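\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bs}{\boldsymbol}
\newcommand{\wF}{\widehat{F}}
\newcommand{\wT}{\widehat{T}}
\newcommand{\wV}{\widehat{V}}

\begin{document}
\begin{center}
{\LARGE\bf A Short Proof of Analytic Bias Reduction\\[0.5ex] for $k$--Sample Functionals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Withers and Nadarajah gave three analytic estimates of a smooth functional of $k$ distributions, each with bias $O(n_0^{-p})$, where $n_0$ is the smallest sample size. For polynomial functionals they obtained unbiased estimates. We give a short proof of their result for all $p$ and $k$, under an explicit condition on $2p$ derivatives.

Give each member of a sample of size $n$ a weight between $0$ and $1/n$, and give the remaining weight to the true distribution. The mean of the functional is then an ordinary function on a box, and its normal derivative vanishes on every face through the origin. This is the only probabilistic fact behind the bias bound. The rest is elementary algebra and the mean value theorem.

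The coefficients of all three estimates are obtained in closed form.

\section{Introduction and Summary}

Let $T(F)$ be a smooth functional of $k$ unknown distributions $F=(F_1,\ldots,F_k)$, and let $\wF$ be the empirical distributions of independent samples of sizes $n_1,\ldots,n_k$. Typically $T(\wF)$ has bias of order $n_0^{-1}$, where $n_0=\min_a n_a$. Jaeckel (1972) removed the leading term for $k=1$ by differentiating with respect to the weights of the observations. Withers and Nadarajah (2009) gave corrections of every order for every $k$: the {\it $V$, $S$ and $T$ estimates}. Their derivation is formal. They expand $T(F)$ in a von Mises series about a fixed $G$, estimate each term by a $U$-statistic, replace $G$ by the random $\wF$, and read off the bias from the size in probability of the omitted terms. Withers and Nadarajah (2012) instead invert a formal expansion of $ET(\wF)$.

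Rigorous results came later. Jiao and Han (2020) treated Taylor series corrections for binomial data. The closest work is that of Zhou, Li and Zhang (2021), whose estimate is the one sample $V$ estimate for a function of a mean in a Hilbert space. They expand it in degenerate $U$-tensors with a Riemann--Liouville remainder, split these tensors into rank one pieces, and bound the moments of the pieces. This also gives them risk bounds, which we do not consider. Chang and Kuchibhotla (2026) reach Banach spaces by splitting the sample, which changes the estimate.

Here we prove the result of Withers and Nadarajah (2009) by taking the expectation {\it before} expanding. No random remainder then arises. So we need no convergent von Mises series, no moment inequality for sums or $U$-statistics, and no norm in which $\wF-F$ is small.

Denote the $a$th sample by $X_{a1},\ldots,X_{an_a}$, and the unit mass at $x$ by $\delta_x$. For $w$ in the box $Q=\prod_a[0,1/n_a]^{n_a}$, let $F_w$ be the $k$-tuple of distributions with components
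\begin{equation}
F_a+\sum_{j=1}^{n_a}w_{aj}(\delta_{X_{aj}}-F_a),\qquad\mbox{and set}\qquad f(w)=T(F_w).
\end{equation}
Then $f(0)=T(F)$ and $f(u)=T(\wF)$, where $u$ is the corner $u_{aj}=1/n_a$. Withers and Nadarajah leave the word ``smooth'' undefined. We call $T$ {\it smooth of order $q$} if there is a constant $K$ such that, for all large $n_0$, the following hold. Almost surely the von Mises derivatives up to order $q$ exist at each $F_w$ and $f\in C^q(Q)$; and
\begin{equation}
E\max_Q|Df|\leq K\quad\mbox{for each partial derivative $D$ of order }0,1,\ldots,q.
\label{smooth}
\end{equation}
Some integrability is unavoidable, since $1/\overline{X}$ has no mean for normal data. Section 6 checks the condition for
\begin{itemize}
\item any bounded functional with bounded von Mises derivatives;
\item functions of means with a bounded continuous $q$th derivative, given $q$ moments;
\item the ratio of means, $\sigma$ and $\mu/\sigma$, under conditions met in all the simulations of Withers and Nadarajah (2009).
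\end{itemize}

Section 2 contains the main argument and deals with the $V$ estimate. Sections 3 and 4 deduce the results for the $S$ and $T$ estimates, and Section 5 counts the computations.

Bold letters are $k$-vectors, with inequalities read componentwise. We write $(n)_i=n(n-1)\cdots(n-i+1)$ and $|\bs i|=i_1+\cdots+i_k$, while $\bs r!$, $(\bs n)_{\bs i}$ and $\bs n^{-\bs i}$ are products over the components. The three estimates are partial sums of
\begin{equation}
\sum_{\bs r\geq\bs0}\wV_{\bs r}/\bs r!,\qquad
\sum_{\bs i\geq\bs0}S_{\bs i}(\wF)/(\bs n-\bs1)_{\bs i},\qquad
\sum_{\bs i\geq\bs0}T_{\bs i}(\wF)\,\bs n^{-\bs i},
\label{series}
\end{equation}
whose terms are given by (\ref{Vk}), (\ref{S}) and (\ref{T}). We call $T$ a {\it polynomial of degree $\bs d$} if $T(G)=\int\kappa\,dG_1^{d_1}\cdots dG_k^{d_k}$ for some kernel $\kappa$, the integral converging absolutely at every $F_w$ almost surely.

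\begin{theorem}
{\rm(a)} Let $T$ be smooth of order $2p$. Summed over $|\bs r|\leq2p-2$ and $|\bs i|\leq p-1$, the three series {\rm(\ref{series})} estimate $T(F)$ with bias $O(n_0^{-p})$.

{\rm(b)} Let $\bs p\geq\bs1$ and let $T$ be smooth of order $2p$, where $p=|\bs p-\bs1|+1$. Summed over $\bs r\leq2\bs p-\bs2$ and $\bs i\leq\bs p-\bs1$, they have bias $O(n_1^{-p_1}+\cdots+n_k^{-p_k})$.

{\rm(c)} Let $T$ be a polynomial of degree $\bs d$, where $\bs1\leq\bs d\leq\bs n$. Then the $V$ series stops at $\bs r=\bs d$, the $S$ series stops at $\bs i=\bs d-\bs1$, the $T$ series converges, and their common value is an unbiased estimate (UE) of $T(F)$.
\end{theorem}

In (a) and (b) we assume just two more derivatives than the estimates contain. The sample sizes may grow at unrelated rates, and the implied constants are $K$ times numbers depending only on $p$ and $k$. For general $T$, (a) and (b) are the sense in which the infinite series are ``unbiased''. The literal statement fails: for Bernoulli data the mean of any statistic is a polynomial in $\mu$, so $e^\mu$ has no UE.

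\section{The $V$ Estimate}

In proving (a) and (b) we take $n_0\geq2pk$, and large enough for (\ref{smooth}). For a function $\psi$ on $Q$, let $\|\psi\|_r$ be the largest absolute value on $Q$ of any of its partial derivatives of order $r$.

\subsection{One Sample}

Take $k=1$ and drop the index $a$. The $r$th {\it von Mises derivative} $T_G(x_1\cdots x_r)$ is the symmetric kernel, measurable in all its variables including $G$, that represents the $r$th directional derivatives of $T$ at $G$ and integrates to zero against $G$ in each $x_l$. So, with $\partial_j=\partial/\partial w_j$,
\begin{equation}
\partial_{j_1}\cdots\partial_{j_r}f(w)=\int T_{F_w}(x_1\cdots x_r)\prod_{l=1}^r d(\delta_{X_{j_l}}-F)(x_l).
\label{der}
\end{equation}
Set $B=n^{-1}\sum_j\partial_j$ and $Z_j=\partial_j-B$. Changing $\partial_j$ to $Z_j$ in (\ref{der}) changes $\delta_{X_j}-F$ to $\delta_{X_j}-\wF$. Hence $Z_{j_1}\cdots Z_{j_r}f(u)=T_{\wF}(X_{j_1}\cdots X_{j_r})$. By definition, $\wV_r$ is the average of these values over distinct $j_1,\ldots,j_r$. That is,
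\begin{equation}
\wV_r=U_r(Z)f(u),
\label{V}
\end{equation}
where $U_r(z)$ is the average of $z_{j_1}\cdots z_{j_r}$ over distinct indices, and $U_0=1$.

The operator $U_r(Z)$ is small because $\sum_jZ_j=0$. To see this, set $M_l=n^{-1}\sum_jZ_j^l$ and expand $\log(1+tZ_j)$ as a formal series in $t$, as in the usual proof of Newton's identities:
\[
\sum_{r=0}^n\binom nrU_r(Z)t^r=\prod_{j=1}^n(1+tZ_j)=\exp\Big\{n\sum_{l\geq2}(-1)^{l-1}M_lt^l/l\Big\}.
\]
Comparing coefficients of $t^r$ gives
\begin{equation}
U_r(Z)/r!=\sum_\pi v_\pi M_\pi,\qquad v_\pi=c_\pi\frac{n^m}{(n)_r},\qquad c_\pi=\frac{(-1)^{r-m}}{\prod_l l^{m_l}m_l!}.
\label{part}
\end{equation}
Here $\pi=(l_1,\ldots,l_m)$ runs over the partitions of $r$ with all parts at least $2$, $m_l$ counts the parts equal to $l$, and $M_\pi=M_{l_1}\cdots M_{l_m}$. For $r=0$ there is only the empty partition. Note that $M_\pi f(u)=\wT[\pi]$, the value at $\wF$ of
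\[
T[\pi]=\int T_F(x_1^{l_1}\cdots x_m^{l_m})\,dF(x_1)\cdots dF(x_m),
\]
where $x^l$ stands for $l$ arguments equal to $x$.

Since $m\leq r/2$, we have $v_\pi=O(n^{-\lceil r/2\rceil})$. Also $M_\pi$ is a combination of $r$th partial derivatives whose coefficients have absolute sum at most $2^r$. So, for $r\leq 2p$,
\begin{equation}
|U_r(Z)\psi(u)|\leq C_r\,n^{-\lceil r/2\rceil}\|\psi\|_r,\qquad E|\wT[\pi]|\leq2^rK.
\label{size}
\end{equation}

We now give two deterministic lemmas. The first moves the centre of the expansion from $u$ to $0$. It is implicit in Withers and Nadarajah (2009), and is the polynomial case of Proposition 2.1 of Zhou, Li and Zhang (2021).

\begin{lemma}\label{poly}
If $P$ is a polynomial in $w$ of degree at most $d\leq n$, then
\[
\sum_{r=0}^dU_r(Z)P(u)/r!=\sum_{r=0}^dU_r(\partial)P(0)/r!.
\]
\end{lemma}

\begin{proof}
Multiplying out the factors $\partial_j-B$ gives $U_r(Z)/r!=\sum_{s+t=r}(-B)^tU_s(\partial)/(t!\,s!)$. Terms with $s+t>d$ annihilate $P$, so the left side is $\sum_{s\leq d}e^{-B}U_s(\partial)P(u)/s!$. As $B=\sum_ju_j\partial_j$, Taylor's formula gives $e^{-B}\psi(u)=\psi(0)$ for any polynomial $\psi$.
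\end{proof}

Part (c) for the $V$ series follows on taking $P=f$. Indeed, for $r\geq1$, $U_r(\partial)f(0)$ is an average of terms $T_F(X_{j_1}\cdots X_{j_r})$ with distinct indices, and each has mean zero.

Call a function $\psi$ {\it level} if, for every $j$, $\partial_j\psi=0$ on the face $w_j=0$. Differentiating along that face shows that
\begin{equation}
\mbox{a derivative of $\psi$ containing $\partial_j$ exactly once vanishes when $w_j=0$.}
\label{once}
\end{equation}

\begin{lemma}\label{rem}
Let $Q=\prod_j[0,u_j]$, where $\max_j u_j\leq\epsilon$, $\sum_ju_j^2\leq\epsilon$ and $2p\epsilon\leq1$. Let $R\in C^{2p}(Q)$ be level, let its derivatives of orders $0,\ldots,2p-2$ vanish at $0$, and let $\|R\|_{2p-1}$ and $\|R\|_{2p}$ be at most $K$. Then
\[
\|R\|_r\leq K(2p\epsilon)^{p-\lceil r/2\rceil}\qquad\mbox{for }0\leq r\leq2p.
\]
\end{lemma}

\begin{proof}
If $D$ is a partial derivative of order $r\leq2p-2$, the mean value theorem gives $|DR|\leq\sum_ju_j\max_Q|\partial_jDR|$. At most $r$ indices $j$ occur in $D$, and each contributes at most $\epsilon\|R\|_{r+1}$. For any other $j$, $\partial_jDR$ vanishes at $w_j=0$ by (\ref{once}), so the contribution is at most $u_j^2\|R\|_{r+2}$. Therefore
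\[
\|R\|_r\leq\epsilon\,(r\|R\|_{r+1}+\|R\|_{r+2})\leq2p\epsilon\max(\|R\|_{r+1},\|R\|_{r+2}).
\]
Now use downward induction from $r=2p$ and $r=2p-1$.
\end{proof}

\begin{proof}[Proof of {\rm(a)} for the $V$ estimate]
Set $g(w)=Ef(w)$. By (\ref{smooth}) we may differentiate under the expectation. So $g\in C^{2p}(Q)$, $\|g\|_r\leq K$ and $E\wV_r=U_r(Z)g(u)$ for $r\leq2p$. When $w_j=0$, $F_w$ does not involve $X_j$, so
\[
\partial_jf(w)=T_{F_w}(X_j)-\int T_{F_w}(x)\,dF(x)
\]
has mean zero given the other observations. Thus {\it $g$ is level}.

Write $g=P+R$, where $P$ is the Taylor polynomial of $g$ at $0$ of degree $2p-2$. By (\ref{once}), no monomial of $P$ contains a variable to exactly the first power. So $P$ is level, and hence so is $R$. For the same reason $U_r(\partial)P(0)=0$ for $r\geq1$, so the right side of Lemma \ref{poly} is $P(0)=T(F)$. The derivatives of $R$ of orders $2p-1$ and $2p$ are those of $g$, so Lemma \ref{rem} applies with $\epsilon=1/n$. With (\ref{size}) this gives
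\begin{equation}
\begin{split}
E\sum_{r=0}^{2p-2}\wV_r/r!-T(F)&=\sum_{r=0}^{2p-2}U_r(Z)R(u)/r!\\
&=\sum_{r=0}^{2p-2}O\big(n^{-\lceil r/2\rceil}\,n^{\lceil r/2\rceil-p}\big)=O(n^{-p}),
\end{split}
\label{main}
\end{equation}
as required.
\end{proof}

That $g$ is level expresses the leave-one-out cancellation familiar from the methods of Lindeberg and Stein. Chassagneux, Szpruch and Tse (2019) use a cancellation of this kind to expand $ET(\wF)$. Subtracting a Taylor polynomial on which a rule is exact is a standard device in numerical analysis. The reduction to a level function on a box, and its use through Lemma \ref{rem}, appear to be new.

\subsection{Several Samples}

For general $k$, the partial von Mises derivatives satisfy (\ref{der}) with each argument assigned to one of the $k$ distributions and centred with respect to it. Define $Z_{aj}=\partial_{aj}-n_a^{-1}\sum_l\partial_{al}$. For partitions $\bs\pi=(\pi_1,\ldots,\pi_k)$ of $r_1,\ldots,r_k$, let $U_{\bs r}$, $M_{\bs\pi}$ and $v_{\bs\pi}$ be the products of the $k$ one sample quantities. Multiplying $k$ copies of (\ref{part}) gives
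\begin{equation}
\wV_{\bs r}/\bs r!=U_{\bs r}(Z)f(u)/\bs r!=\sum_{\bs\pi}v_{\bs\pi}\wT[\bs\pi].
\label{Vk}
\end{equation}
Here $\wT[\bs\pi]=M_{\bs\pi}f(u)$ is the value at $\wF$ of $T[\bs\pi]$, in which each part $l$ of $\pi_a$ supplies $l$ equal arguments integrated against $F_a$. Moreover
\begin{equation}
v_{\bs\pi}=O\Big(\prod_an_a^{-\lceil r_a/2\rceil}\Big),
\label{vsize}
\end{equation}
so (\ref{size}) holds with $r=|\bs r|$ and $n=n_0$.

Apply Lemma \ref{poly} to the weights of one sample at a time. It then holds with sums over $\bs r\leq\bs d$, whenever $P$ has degree at most $d_a\leq n_a$ in the weights of the $a$th sample. Taking $P=f$ proves (c) for the $V$ series, as before. The proof that $g$ is level is unchanged, and Lemma \ref{rem} applies with $\epsilon=\sum_an_a^{-1}\leq k/n_0$. Operators $U_{\bs r}$ with $|\bs r|>2p-2$ annihilate the Taylor polynomial of $g$. So (\ref{main}) holds with sums over $|\bs r|\leq2p-2$ and $n=n_0$, which is (a) for the $V$ estimate.

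Since $E|\wT[\bs\pi]|$ is bounded, we may perturb the coefficients. For any constants $b_{\bs\pi}$, indexed by the $\bs\pi$ with $|\bs r|\leq2p-2$,
\begin{equation}
E\sum_{\bs\pi}b_{\bs\pi}\wT[\bs\pi]-T(F)=O\Big(n_0^{-p}+\max_{\bs\pi}|b_{\bs\pi}-v_{\bs\pi}|\Big).
\label{pert}
\end{equation}
All the remaining bias bounds are cases of (\ref{pert}). In (b) we have $p\geq\max_ap_a$, so $n_0^{-p}\leq\sum_an_a^{-p_a}$. The $V$ estimate in (b) is that in (a) less the terms having $r_a\geq2p_a-1$ for some $a$. For these, $v_{\bs\pi}=O(n_a^{-p_a})$ by (\ref{vsize}). This proves (b) for the $V$ estimate.

\section{The $S$ Estimate}

The $S$ series is defined by writing each $v_\pi$ in terms of the linearly independent functions $1/(n-1)_i$. For nonempty $\pi$, start from $v_\pi=c_\pi n^{m-1}/(n-1)_{r-1}$ and absorb the $m-1$ factors of $n$ one at a time, using
\[
n/(n-1)_i=1/(n-1)_{i-1}+i/(n-1)_i.
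\]
Each step either lowers the index by one, or keeps the index and multiplies by it. To finish at $i$ one must keep it $i-r+m$ times. So, writing $H_j$ for the sum of all monomials of degree $j$ in its arguments,
\begin{equation}
v_\pi=\sum_{i=r-m}^{r-1}s_{\pi i}/(n-1)_i,\qquad s_{\pi i}=c_\pi H_{i-r+m}(i,i+1,\ldots,r-1).
\label{s}
\end{equation}
(These values of $H_j$ are the $r$-Stirling numbers of Broder (1984).) Put $s_{\pi0}=1$ for the empty partition, and $s_{\pi i}=0$ in all other cases. Then
\begin{equation}
S_{\bs i}(F)=\sum_{\bs\pi}s_{\pi_1i_1}\cdots s_{\pi_ki_k}T[\bs\pi].
\label{S}
\end{equation}

As $r-m\geq r/2$, only partitions with $\bs r\leq2\bs i$ contribute. So both $S$ estimates have the form in (\ref{pert}), and $v_{\bs\pi}-b_{\bs\pi}$ is a finite sum of omitted terms, each $O(\bs n^{-\bs i})$. An omitted $\bs i$ has $|\bs i|\geq p$ in (a), and $i_a\geq p_a$ for some $a$ in (b). This proves (a) and (b).

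In (c), $\wT[\bs\pi]=0$ unless $\bs r\leq\bs d$. By (\ref{s}) the $S$ series then stops at $\bs d-\bs1$ and is a rearrangement of the finite $V$ series, so it is the same UE. If $T$ has total degree at most $p$, only $|\bs i|\leq p-1$ contribute, so this UE is the $S$ estimate of (a).

For $k=1$, (\ref{S}) gives $S_0(F)=T(F)$ and
\begin{align*}
S_1(F)&=-T[2]/2,\qquad S_2(F)=T[3]/3+T[2^2]/8,\\
S_3(F)&=-T[4]/4+3T[2^2]/8-T[32]/6-T[2^3]/48,
\end{align*}
where exponents denote repeated parts. These and $S_4$ agree with the list in Section 3 of Withers and Nadarajah (2009). The $S_5$ printed there lacks the terms $-25T[2^3]/48+11T[32^2]/24$ that their general definition requires: see Example 6.3. Several coefficients of the printed $S_6$ also need correction by (\ref{s}).

\section{The $T$ Estimate}

The $T$ series is defined by expanding each $v_\pi$ in powers of $1/n$. For nonempty $\pi$ and $n\geq r$, multiplying geometric series gives
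\[
v_\pi=c_\pi n^{m-r}\prod_{j=1}^{r-1}(1-j/n)^{-1}=\sum_{i\geq r-m}t_{\pi i}n^{-i},\qquad t_{\pi i}=c_\pi H_{i-r+m}(1,\ldots,r-1).
\]
With the same conventions as for $s_{\pi i}$,
\begin{equation}
T_{\bs i}(F)=\sum_{\bs\pi}t_{\pi_1i_1}\cdots t_{\pi_ki_k}T[\bs\pi].
\label{T}
\end{equation}

Again only $\bs r\leq2\bs i$ contribute. For $|\bs r|\leq2p-2$ the power series for $v_{\bs\pi}$ converges absolutely at $n_1=\cdots=n_k=2p$. So its terms with $|\bs i|\geq p$ have absolute sum $O(n_0^{-p})$, and those with $i_a\geq p_a$ have absolute sum $O(n_a^{-p_a})$. Now (\ref{pert}) gives (a) and (b). In (c), the finitely many series with $\bs r\leq\bs d\leq\bs n$ converge absolutely, so the $T$ series sums to the $V$ series. This completes the proof of the theorem. \hfill$\Box$

\section{Number of Computations}

The number of statistics $\wT[\bs\pi]$ in each estimate of (a) and (b) is bounded in terms of $p$ and $k$. Let $N=n_1+\cdots+n_k$. Suppose that $T(\wF)$ can be found in $O(N)$ operations. Suppose too that each derivative at $\wF$ is a sum of a bounded number of products of functions of one argument, whose values at the observations can be found in $O(N)$ operations. Then the multiple sum $\wT[\bs\pi]$ splits into products of single sums, and each estimate costs $O(N)$ operations, as stated by Withers and Nadarajah (2009).

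By the chain rule this holds for any function of finitely many means or moments, and so for all of their examples. Some such structure is needed: for $T(F)=\int\kappa\,dF^2$ with an arbitrary symmetric kernel, the UE in (c) depends on $\binom n2$ values of $\kappa$.

\section{Examples}

The first examples verify (\ref{smooth}). The last is a check on (\ref{s}).

\medskip\noindent
{\bf Example 6.1}
Suppose that $T$ and its von Mises derivatives up to order $q$ are continuous along mixtures and bounded by $K_0$. Each measure $\delta_X-F_a$ has total variation at most $2$. So (\ref{der}) gives (\ref{smooth}) with $K=2^qK_0$, for every $F$. \hfill$\Box$

\medskip\noindent
{\bf Example 6.2}
Let $T(F)=\phi(\mu(F))$, where $\mu(F)$ lists the vectors $\int h_a\,dF_a$. Set $Y_{aj}=h_a(X_{aj})-\int h_a\,dF_a$. An $r$th partial derivative of $f$ is bounded by $|\phi^{(r)}(\mu(F_w))|$ times a product of $r$ of the $|Y_{aj}|$. Also
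\[
\max_Q|\mu(F_w)|\leq|\mu(F)|+\sum_an_a^{-1}\sum_j|Y_{aj}|.
\]
If the $Y_{aj}$ have $q$ moments, the right side has $L_q$ norm bounded in $\bs n$. If $\phi^{(q)}$ is bounded and continuous, then $|\phi^{(r)}(y)|\leq C(1+|y|)^{q-r}$, and H\"older's inequality gives (\ref{smooth}). If all moments are finite, the same argument covers any $\phi\in C^q$ whose derivatives grow at most polynomially. \hfill$\Box$

\medskip\noindent
{\bf Example 6.2.1}
Consider a ratio of means, $\sigma$, $\mu/\sigma$ or the skewness. The derivatives of $\phi$ now also contain negative powers of $\Delta$, the mean in the denominator or the variance. Assume that all moments are finite, that the variable $X$ defining $\Delta$ has a bounded density, and, for the ratio, that $X>0$. By H\"older's inequality it suffices to bound $E\max_Q\Delta(F_w)^{-s}$ for each $s>0$ and all large $n$.

The relevant component of $F_w$ is the average of the distributions $G_j=(1-nw_j)F+nw_j\delta_{X_j}$. For the mean this gives
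\[
\Delta(F_w)\geq n^{-1}\sum_j\min(X_j,EX).
\]
The variance is concave under mixing, and that of $(G+G')/2$ is at least $\frac14\iint(x-y)^2\,dG(x)\,dG'(y)$. So for the variance, pairing the $G_j$ gives
\[
\Delta(F_w)\geq(2n)^{-1}\sum_{l\leq n/2}\min\{\sigma^2,(X_{2l-1}-X_{2l})^2\}.
\]
In both cases $\Delta(F_w)$ is at least a fixed multiple of the average $\overline W$ of $\nu\geq\lfloor n/2\rfloor$ independent copies of some $W>0$ with $EW^{-1/4}<\infty$. For $\nu\geq4s$, the arithmetic--geometric mean inequality and Jensen's inequality give
\[
E\overline W^{\,-s}\leq(EW^{-s/\nu})^\nu\leq(EW^{-1/4})^{4s}.
\]
So these functionals are smooth of every order. \hfill$\Box$

\medskip\noindent
{\bf Example 6.3}
Let $k=1$, $T(F)=\mu^6$ and $n=6$. By Lemma \ref{poly} the UE is
\[
\sum_{r=0}^6\binom6r\mu^{6-r}U_r(X_1-\mu,\ldots,X_6-\mu)=X_1\cdots X_6.
\]
For the sample $(1,1,1,-1,-1,-1)$ this equals $-1$. Here $\wT[6]=\wT[42]=\wT[2^3]=720$ and every other $\wT[\pi]$ vanishes. So (\ref{S}) gives $S_3(\wF)=-15$ and $S_4(\wF)=S_5(\wF)=-45$, and the $S$ estimate is
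\[
-15/60-45/120-45/120=-1.
\]
Without the term $-25T[2^3]/48$ in $S_5$ it would be $17/8$. \hfill$\Box$

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Broder, A. Z. (1984). The $r$-Stirling numbers. {\it Discrete Mathematics}, {\bf 49}, 241--259.

\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

\item Chassagneux, J.-F., Szpruch, L. and Tse, A. (2019). Weak quantitative propagation of chaos via differential calculus on the space of measures. arXiv:1901.02556.

\item Jaeckel, L. A. (1972). The infinitesimal jackknife. Bell Laboratories memorandum.

\item Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. {\it IEEE Transactions on Information Theory}, {\bf 66}. arXiv:1709.06183.

\item Withers, C. S. and Nadarajah, S. (2009). Analytic bias reduction for $k$-sample functionals. arXiv:0903.2889.

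\item Withers, C. S. and Nadarajah, S. (2012). Nonparametric estimates of low bias. {\it REVSTAT}, {\bf 10}, 229--283.

\item Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
\end{list}

\end{document}
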